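# The First SVD Is Optimal: Exact Approximation Thresholds for Learning a Shared Predictive Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating structure optimization learns a low dimensional subspace shared by many predictors. Its objective is non-convex, and its inventors recommend stopping after one iteration. This paper asks whether any efficient method can guarantee more than that iteration does. Let $\kappa$ be the condition number of the regularized tasks. The first iteration obtains a fraction $1/\kappa$ of the largest possible decrease of the objective. We prove that obtaining any larger constant fraction is NP-hard, for every fixed $\kappa>1$ and even for least squares. We also determine what extra dimensions can buy. With $h'\ge h$ dimensions, one can efficiently obtain a fraction $\min\{1,h'/(\kappa h)\}$ of the decrease given by the best $h$ dimensions, and this curve cannot be improved unless P = NP. The same thresholds hold for sparse regression.

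## 1 Introduction

When many prediction problems share an input space, it is natural to look for a few linear features that serve all of them. Ando and Zhang [2] posed this as a joint empirical risk minimization and proposed the SVD-based alternating structure optimization algorithm (SVD-ASO). It trains one predictor per task, extracts the leading singular vectors of these predictors, and repeats. They remarked that the first pass is usually enough, and they iterated only once in their experiments.

One would expect this shortcut to have a price. After all, we could keep iterating, restart from many points, or round a convex relaxation such as that of Chen et al. [8]. We show that in the worst case none of this helps. The first iteration has a simple guarantee in terms of a condition number $\kappa$, and no polynomial time algorithm has a better one unless P = NP. This leads to a second question: how many more dimensions does an efficient method need in order to match the optimum? The answer is a factor of exactly $\kappa$.

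Several related results are known. If all tasks have the same inputs and the loss is quadratic, the problem is reduced-rank regression, which can be solved exactly [14]. Under statistical models of the tasks there are sharp rates and efficient algorithms; see [7, 10] for recent examples. For arbitrary data, the closely related weighted low rank approximation problem is hard [11, 22], but those reductions do not determine the achievable factor at a given condition number. Sharp thresholds have been obtained for other subspace objectives, including robust subspace recovery [13] and means of determinants [19]. The former relies on the small-set expansion hypothesis [21].

On the algorithmic side, greedy methods with $h'$ dimensions obtain a fraction of the form $1-e^{-h'/(\kappa h)}$ of the optimal decrease [15]. To match the optimum, Axiotis and Sviridenko [4] increase the rank by a factor $O(\kappa)$ times a logarithm of the accuracy, and Liu and Barber [17] increase it by about $2\kappa$. These results need curvature bounds only along low rank directions. Under global curvature bounds we reduce the factor to $\kappa$ and prove that this is the limit.

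For sparse vectors, Axiotis and Sviridenko [5] conjectured that the linear dependence on $\kappa$ is unavoidable. Lin, Mirrokni and Woodruff [16] derived this from a form of the small-set expansion hypothesis. Our reduction gives it from P ≠ NP alone, with the sharp constant.

Section 2 defines the problem and analyzes the first iteration. Section 3 establishes the lower bounds, apart from a statement about subspaces that is proved in Appendix A. Section 4 gives the matching algorithm and treats feature selection. Section 5 summarizes the results and their scope.

## 2 The Structure Optimization Problem

### 2.1 The joint objective

There are $m$ tasks. Task $\ell$ has examples $(\mathbf X_i^\ell,Y_i^\ell)$ with $\mathbf X_i^\ell\in\mathbb R^p$, and empirical risk
$$R_\ell(\mathbf u)=\frac1{n_\ell}\sum_{i=1}^{n_\ell}L(\mathbf u^T\mathbf X_i^\ell,Y_i^\ell).$$
A *structure* is a matrix $\Theta$ with $p$ columns and orthonormal rows. With a common regularization parameter $\lambda>0$, the objective of [2] is
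$$F(\Theta)=\sum_{\ell=1}^m\min_{\mathbf w,\mathbf v}\left[R_\ell(\mathbf w+\Theta^T\mathbf v)+\lambda\|\mathbf w\|^2\right].\tag{1}$$
Let $F_h$ be its minimum over structures with $h$ rows. Then $F_0$ is the value obtained without any shared structure, and $F_p=\sum_\ell\min R_\ell$. The *gain* of a structure and the optimal gain are
$$G(\Theta)=F_0-F(\Theta),\qquad G_h=F_0-F_h .$$
We consider approximation of both the gain and the objective.

### 2.2 The condition number

**Definition 2.1** *A differentiable function $f$ has curvature in $[\alpha,\beta]$ if, for all $\mathbf u$ and $\mathbf d$,*
$$\alpha\|\mathbf d\|^2\le f(\mathbf u+\mathbf d)-f(\mathbf u)-\langle\nabla f(\mathbf u),\mathbf d\rangle\le\beta\|\mathbf d\|^2 .$$

Norms are Euclidean, or Frobenius for matrices, unless marked otherwise. We assume that every $R_\ell$ has curvature in $[\alpha,\beta]$, where $0<\alpha<\beta$. For least squares, this says that the second moment matrix of each task's inputs has its eigenvalues in $[\alpha,\beta]$.

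To eliminate $\mathbf w$, define
$$\phi_\ell(\mathbf z)=\min_{\mathbf u}\left[R_\ell(\mathbf u)+\lambda\|\mathbf u-\mathbf z\|^2\right],\qquad\text{so that}\qquad F(\Theta)=\sum_\ell\min_{\mathbf v}\phi_\ell(\Theta^T\mathbf v).$$
The convex conjugate of $\phi_\ell$ is $R_\ell^*+\|\cdot\|^2/(4\lambda)$. Conjugation exchanges curvature in $[\alpha,\beta]$ with curvature in $[1/(4\beta),1/(4\alpha)]$; see [23, Proposition 12.60]. Hence $\phi_\ell$ has curvature in $[a,b]$, where
$$a=\frac{\alpha\lambda}{\alpha+\lambda},\qquad b=\frac{\beta\lambda}{\beta+\lambda}.$$
We call $\kappa=b/a$ the *condition number*.

### 2.3 What one SVD achieves

The first iteration of SVD-ASO computes the regularized predictors $\hat{\mathbf u}_\ell=\arg\min[R_\ell(\mathbf u)+\lambda\|\mathbf u\|^2]$. It returns the structure $\hat\Theta$ formed by the top $h$ left singular vectors of $[\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_m]$. Let $\check\Theta$ be obtained in the same way from the unregularized minimizers $\check{\mathbf u}_\ell$ of $R_\ell$.

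The following guarantee uses a standard comparison argument; see [9] for its counterpart in feature selection.

**Proposition 2.1** *We have $G(\hat\Theta)\ge G_h/\kappa$ and $F(\check\Theta)-F_p\le\kappa(F_h-F_p)$. In particular, $F(\check\Theta)\le\kappa F_h$ if the loss is non-negative.*

*Proof.* Since $\nabla\phi_\ell(0)=-2\lambda\hat{\mathbf u}_\ell$, the curvature bounds at the origin give, for every $\Theta$,
$$\frac{\lambda^2}{b}\sum_\ell\|\Theta\hat{\mathbf u}_\ell\|^2\le G(\Theta)\le\frac{\lambda^2}{a}\sum_\ell\|\Theta\hat{\mathbf u}_\ell\|^2 .$$
Among structures with $h$ rows, $\hat\Theta$ maximizes the sum. This proves the first claim.

The function $\phi_\ell$ is minimized at $\check{\mathbf u}_\ell$, with value $\min R_\ell$. So $F(\Theta)-F_p$ lies between $a$ and $b$ times $\sum_\ell\|(I-\Theta^T\Theta)\check{\mathbf u}_\ell\|^2$. This sum is minimized by $\check\Theta$. ■

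## 3 Analysis of the Computational Limits

The SVD step keeps one vector from each task and discards everything else about its data. Our main theorem says that no efficient use of the discarded information improves the guarantee.

**Theorem 3.1** *Fix rational numbers $0<\alpha<\beta$, $\lambda>0$, $\rho\ge1$ and $\epsilon>0$. Consider least squares tasks with rational data and curvature in $[\alpha,\beta]$, given together with an integer $h$ and a rational $T>0$. Each of the following distinctions is NP-hard, whenever its two cases are disjoint:*

*(a) $G_h\ge T$, versus $G_{\lfloor\rho h\rfloor}\le(1+\epsilon)\dfrac{\rho}{\kappa}\,T$;*

*(b) $F_h\le T$, versus $F_h\ge(1-\epsilon)\kappa T$. This holds even when $F_p=0$.*

For least squares, $F(\Theta)$ can be evaluated exactly from a rational basis of the row space of $\Theta$. Therefore part (a) with $\rho=1$ and part (b) show that both factors in Proposition 2.1 are optimal unless P = NP. Part (a) with $\rho<\kappa$ shows that $\rho h$ dimensions do not suffice to match the best $h$ dimensions efficiently.

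### 3.1 Subspaces that nearly contain an indicator vector

The source of hardness is the following statement, whose proof is in Appendix A.

**Theorem 3.2** *Fix $\eta\in(0,1)$. Given a rational $p\times p$ orthogonal projection $\Pi$ with all $\Pi_{ii}\le\eta$, and an integer $1\le r\le\eta p$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $\mathbf x\in\{0,1\}^p$ with exactly $r$ ones has $\|\Pi\mathbf x\|^2\ge(1-\eta)r$.*
- *No: every $\mathbf x\in[0,1]^p$ has $\|\Pi\mathbf x\|^2\le\eta\max\{\|\mathbf x\|_1,r\}$.*

This resembles the small-set expansion hypothesis, with a projection in place of the random walk on a graph. The freedom to use an arbitrary projection is what lets us prove it. That freedom costs nothing here, because we may choose the second moment matrices of the tasks.

### 3.2 From indicator vectors to structures

A structure can have any row space, whereas Theorem 3.2 concerns sets of coordinates. We connect the two by flipping the signs of features.

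Let $\mathcal S$ be a list of vectors in $\{\pm1\}^p$ such that the coordinates of a uniformly chosen $\mathbf s\in\mathcal S$ are unbiased and 4-wise independent. Such a list can be built in polynomial time [1]. Write $D_{\mathbf s}$ for the diagonal matrix with diagonal $\mathbf s$.

**Lemma 3.1** *Let $P$ be an orthogonal projection of rank $k$, and let $\mathbf x\in[0,1]^p$ be its diagonal. If all $\Pi_{ii}\le\eta$, then $\mathbf E\|P\mathbf s\|^2=k$ and*
$$\|\Pi\mathbf x\|^2\le\mathbf E\|\Pi D_{\mathbf s}P\mathbf s\|^2\le\|\Pi\mathbf x\|^2+2\eta k .$$

*Proof.* The first claim follows from $\mathbf E\,\mathbf s\mathbf s^T=I$. With $\mathbf e_i$ the standard basis vectors,
$$D_{\mathbf s}P\mathbf s=\mathbf x+\sum_{i<j}s_is_jP_{ij}(\mathbf e_i+\mathbf e_j).$$
The variables $1$ and $s_is_j$ $(i<j)$ are orthonormal, so
$$\mathbf E\|\Pi D_{\mathbf s}P\mathbf s\|^2=\|\Pi\mathbf x\|^2+\sum_{i<j}P_{ij}^2\|\Pi(\mathbf e_i+\mathbf e_j)\|^2 .$$
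Now use $\|\Pi(\mathbf e_i+\mathbf e_j)\|^2\le4\eta$ and $\sum_{i<j}P_{ij}^2\le k/2$. ■

*Proof of Theorem 3.1.* Take an instance $(\Pi,r)$ of Theorem 3.2, for a small rational constant $\eta\le1/\rho$.

**The tasks.** Let $n=8p$. Write each of $n\alpha$ and $n\beta$ as a sum of four rational squares. After clearing the constant denominators, this takes polynomial time by exhaustive search. Multiply each column of $\Pi$ by each of the first four rationals, and each column of $I-\Pi$ by each of the other four. This gives rational vectors $\mathbf X_1,\dots,\mathbf X_n$ with
$$\frac1n\sum_i\mathbf X_i\mathbf X_i^T=\alpha\Pi+\beta(I-\Pi).$$
Set $Y_i=\mathbf X_i^T\mathbf u^\circ$, for a vector $\mathbf u^\circ$ chosen below. For each $\mathbf s\in\mathcal S$, create a task with examples $(D_{\mathbf s}\mathbf X_i,Y_i)$. Thus $m=|\mathcal S|$. Minimizing separately in the two eigenspaces gives
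$$\phi_{\mathbf s}(\mathbf z)=(D_{\mathbf s}\mathbf z-\mathbf u^\circ)^TH(D_{\mathbf s}\mathbf z-\mathbf u^\circ),\qquad H=a\Pi+b(I-\Pi).$$

**Two estimates.** Put $H_{\mathbf s}=D_{\mathbf s}HD_{\mathbf s}$. For an orthogonal projection $P$, let $\mathbf y=P\mathbf s$ and $\Delta=\|\Pi D_{\mathbf s}\mathbf y\|^2$. Then
$$\mathbf y^TH_{\mathbf s}\mathbf y=a\|\mathbf y\|^2+(b-a)(\|\mathbf y\|^2-\Delta),\qquad \mathbf y^TH_{\mathbf s}^{-1}\mathbf y\le\frac{\|\mathbf y\|^2}{b}+\frac\Delta a .$$
In the Yes case, let $P$ be the diagonal projection whose diagonal is the promised $\mathbf x$. Lemma 3.1 gives $\mathbf E\Delta\ge(1-\eta)r$, so
$$\mathbf E\,\mathbf y^TH_{\mathbf s}\mathbf y\le ar(1+\kappa\eta).\tag{2}$$
In the No case, let $P$ be any orthogonal projection of rank at most $\rho r$. Its diagonal sums to at most $\rho r$. Lemma 3.1 gives $\mathbf E\Delta\le3\eta\rho r$, so
$$\mathbf E\,\mathbf y^TH_{\mathbf s}^{-1}\mathbf y\le\frac{\rho r}{b}(1+3\kappa\eta).\tag{3}$$

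**Part (a).** Choose $h=r$ and $\mathbf u^\circ=H^{-1}\mathbf 1$. Then $\phi_{\mathbf s}(0)-\phi_{\mathbf s}(\mathbf z)=2\mathbf s^T\mathbf z-\mathbf z^TH_{\mathbf s}\mathbf z$. With $P=\Theta^T\Theta$, it follows that
$$\frac{G(\Theta)}m=\mathbf E\max_{\mathbf z:\,P\mathbf z=\mathbf z}\left[2\mathbf y^T\mathbf z-\mathbf z^TH_{\mathbf s}\mathbf z\right].$$
In the Yes case, take $\mathbf z=\mathbf y/a$ and use (2). This gives
$$G_h\ge T:=\frac{mr}{a}(1-\kappa\eta).$$
In the No case, drop the constraint on $\mathbf z$. The maximum becomes $\mathbf y^TH_{\mathbf s}^{-1}\mathbf y$, so (3) gives
$$G_{\lfloor\rho h\rfloor}\le\frac{m\rho r}{b}(1+3\kappa\eta).$$
For small enough $\eta$, this is at most $(1+\epsilon)(\rho/\kappa)T$.

**Part (b).** Choose $h=p-r$ and $\mathbf u^\circ=\mathbf 1$. Then $\phi_{\mathbf s}(\mathbf z)=(\mathbf s-\mathbf z)^TH_{\mathbf s}(\mathbf s-\mathbf z)$ and $F_p=0$. This time let $P=I-\Theta^T\Theta$, which has rank $r$. The admissible vectors $\mathbf z$ are those with $P\mathbf z=0$.

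In the Yes case, take $\mathbf z=\mathbf s-\mathbf y$. By (2), $F_h\le T:=mar(1+\kappa\eta)$.

In the No case, let $\mathbf z$ be admissible and put $\mathbf d=\mathbf s-\mathbf z$, so that $\mathbf y^T\mathbf d=\|\mathbf y\|^2$. Expanding $\|H_{\mathbf s}^{1/2}\mathbf d-bH_{\mathbf s}^{-1/2}\mathbf y\|^2\ge0$ gives
$$\mathbf d^TH_{\mathbf s}\mathbf d\ge2b\|\mathbf y\|^2-b^2\,\mathbf y^TH_{\mathbf s}^{-1}\mathbf y .$$
Average over $\mathbf s$ and apply (3) with $\rho=1$. We obtain $F_h\ge mbr(1-3\kappa\eta)$, which is at least $(1-\epsilon)\kappa T$ for small enough $\eta$. ■

The hard tasks are noiseless, and they are all copies of one data set with the signs of some features reversed.

## 4 Algorithms

### 4.1 Using more dimensions

Theorem 3.1(a) leaves room for a fraction $\rho/\kappa$ of the gain when $\rho h$ dimensions are allowed. Keeping more singular vectors in the first iteration does not achieve this. For example, take one task with
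$$\phi(0)-\phi(\mathbf z)=2(z_1+z_2)-az_1^2-b\sum_{i\ge2}z_i^2 .$$
The leading singular vector is proportional to $\mathbf e_1+\mathbf e_2$, and the next ones may be $\mathbf e_3,\mathbf e_4,\dots$. The gain then stays at $4/(a+b)$, whereas $G_1=1/a+1/b$.

One SVD step does suffice if it starts from the right point. For $Z=[\mathbf z_1,\dots,\mathbf z_m]$, let
$$f(Z)=\sum_\ell\phi_\ell(\mathbf z_\ell)-F_0,\qquad\tilde f(Z)=f(Z)-a\|Z\|^2 .$$
The function $f$ has curvature in $[a,b]$, and its minimum over matrices of rank at most $h$ is $-G_h$. The function $\tilde f$ is convex and vanishes at zero.

If $\sigma_i$ are the non-zero singular values of $Z$, define
$$N_h(Z)=\min\Big\{\sum_i\frac{\sigma_i^2}{t_i}:\ 0<t_i\le1,\ \sum_it_i\le h\Big\}.$$
This is the square of the spectral $h$-support norm [3, 18], so it is convex. It is at least $\|Z\|^2$, with equality when $Z$ has rank at most $h$. The method is shown in Figure 1.

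> **Input:** the $m$ tasks
> **Parameters:** $h$, $h'$, $\lambda$, and the curvature bounds $a,b$
> **Output:** a structure $\Theta$ with $h'$ rows
>
> 1. Find a minimizer $\bar Z$ of the convex function $\tilde f(Z)+aN_h(Z)$.
> 2. Set $\mu=\min\{1,h'/(\kappa h)\}$ and $U=\mu\bar Z-\nabla f(\mu\bar Z)/(2b)$.
> 3. Take the top $h'$ left singular vectors of $U$ as the rows of $\Theta$.

Figure 1: One SVD step from a shrunken convex solution

Step 1 is a relaxation of the kind introduced for ASO in [8]. With $\lambda$ in place of $b$ in the gradient step, steps 2 and 3 are one ASO update from the predictors $\mu\bar Z$. Our analysis uses random sparsification, as in [20, 24]. The sharp constant comes from the choice of sampling probabilities.

**Theorem 4.1** *For all $1\le h\le h'\le p$, the output of Figure 1 satisfies*
$$G(\Theta)\ge\min\Big\{1,\frac{h'}{\kappa h}\Big\}\,G_h .$$
*In particular, $F(\Theta)\le F_h$ whenever $h'\ge\kappa h$. If step 1 is solved to additive accuracy $\epsilon$, the displayed bound holds with $G_h-\epsilon$ in place of $G_h$.*

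*Proof.* The function in step 1 agrees with $f$ on matrices of rank at most $h$. Therefore
$$\tilde f(\bar Z)+aN_h(\bar Z)\le-G_h+\epsilon.\tag{4}$$
By the curvature bound, $f$ is dominated by
$$Q(Z)=f(\mu\bar Z)+\langle\nabla f(\mu\bar Z),Z-\mu\bar Z\rangle+b\|Z-\mu\bar Z\|^2 .$$
Up to a constant, $Q(Z)=b\|Z-U\|^2$. Its minimum over matrices of rank at most $h'$ is thus attained at $\Theta^T\Theta U$. Consequently $-G(\Theta)\le f(\Theta^T\Theta U)\le Q(Z')$ for every $Z'$ of rank at most $h'$.

We choose $Z'$ at random. Let $\bar Z=\sum_i\sigma_iW_i$ be the SVD, where the $W_i$ are orthonormal rank one matrices. Let $(t_i)$ attain $N_h(\bar Z)$, and set
$$q_i=\frac{\kappa\mu t_i}{1+(\kappa-1)\mu t_i}.$$
Then $0<q_i\le1$ and $\sum_iq_i\le\kappa\mu h\le h'$. The polytope $\{0\le q_i\le1,\ \sum_i q_i\le h'\}$ has integral vertices. So there are random $B_i\in\{0,1\}$ with $\mathbf EB_i=q_i$ and with $\sum_iB_i\le h'$ always.

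The matrix $Z'=\sum_i(B_i/q_i)\mu\sigma_iW_i$ has rank at most $h'$ and mean $\mu\bar Z$. Since $1/q_i-1=(1-\mu t_i)/(\kappa\mu t_i)$,
$$b\,\mathbf E\|Z'-\mu\bar Z\|^2=b\mu^2\sum_i\sigma_i^2\Big(\frac1{q_i}-1\Big)=a\mu N_h(\bar Z)-a\|\mu\bar Z\|^2 .$$
Hence
$$\mathbf E\,Q(Z')=\tilde f(\mu\bar Z)+a\mu N_h(\bar Z)\le\mu\left[\tilde f(\bar Z)+aN_h(\bar Z)\right],$$
where we used the convexity of $\tilde f$ and $\tilde f(0)=0$. Combining this with (4) completes the proof. ■

For least squares, step 1 is a semidefinite program, and it can be solved in time polynomial in the input size and $\log(1/\epsilon)$. Theorems 3.1 and 4.1 therefore match along the whole range $1\le h'/h\le\kappa$.

### 4.2 Feature selection

The argument above applies to any function of a matrix with curvature in $[a,b]$. It also applies to sparse vectors, and so does the lower bound.

**Corollary 4.1** *Fix rationals $0<a<b$, and let $\kappa=b/a$. Let $f:\mathbb R^p\to\mathbb R$ have curvature in $[a,b]$, and let $g_h$ be the maximum of $f(0)-f(\mathbf z)$ over $h$-sparse vectors.*

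*(a) For $h'\ge h$, one convex minimization and one thresholding step produce an $h'$-sparse $\mathbf z$ with $f(0)-f(\mathbf z)\ge\min\{1,h'/(\kappa h)\}\,g_h$.*

*(b) For fixed $1\le\rho<\kappa$ and $\epsilon>0$, no polynomial time algorithm always finds a $\lfloor\rho h\rfloor$-sparse $\mathbf z$ with $f(0)-f(\mathbf z)\ge(1+\epsilon)(\rho/\kappa)g_h$, unless P = NP. This holds even for least squares.*

*Proof.* For (a), repeat the proof of Theorem 4.1 for $f-f(0)$. Replace singular values by absolute values of coordinates, and keep the $h'$ largest coordinates of $U$ in absolute value.

For (b), take an instance of Theorem 3.2. Set $h=r$ and $f(\mathbf z)=\mathbf z^TH\mathbf z-2\,\mathbf 1^T\mathbf z$, with $H=a\Pi+b(I-\Pi)$. Up to a constant this is a least squares risk, by the construction in Section 3.2.

In the Yes case, $-f(\mathbf x/a)\ge(r/a)(1-\kappa\eta)$. In the No case, let $\mathbf z$ have at most $\rho r$ non-zero entries, and let $\mathbf x$ be the indicator of its support. Then
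$$-f(\mathbf z)=2\mathbf x^T\mathbf z-\mathbf z^TH\mathbf z\le\mathbf x^TH^{-1}\mathbf x\le\frac{\rho r}{b}(1+\kappa\eta).$$
For small $\eta$, the supposed algorithm would distinguish the two cases. ■

Taking $\kappa$ large in (b) rules out efficiently matching the best $h$-sparse solution with sparsity $O(\kappa^{1-c}h)$, for any $c>0$. This is the lower bound conjectured in [5]. It also covers restricted condition numbers, since these are at most $\kappa$.

## 5 Discussions

The thresholds are collected in Figure 2. In each row, any constant factor improvement is NP-hard.

| goal | dimensions used | threshold | attained by |
|---|---|---|---|
| large gain | $h$ | $G_h/\kappa$ | first iteration of SVD-ASO |
| small objective | $h$ | $\kappa F_h$ | SVD of unregularized predictors |
| large gain | $\rho h$, with $1\le\rho<\kappa$ | $(\rho/\kappa)G_h$ | Figure 1 |
| match $F_h$ | as few as possible | $\lceil\kappa h\rceil$ dimensions | Figure 1 |

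Figure 2: Approximation thresholds for structure optimization

These are worst-case statements, and further iterations may well help on a particular data set. What the results show is that a better general guarantee has to come from more dimensions or from better conditioning. Both enter through the single ratio $h'/(\kappa h)$.

The scope has three limits.

- The positive results require $\alpha>0$. This suits auxiliary problems with abundant data. Otherwise, or for a loss with flat regions such as the modified Huber loss of [2], it calls for an additional ridge penalty on the whole predictor.
- The dimension $h$ grows with the size of our hard instances. We make no hardness claim for constant $h$.
- The reduction uses second moment matrices that are not diagonal. We do not know whether $\kappa$ remains the threshold for diagonal ones, which is the case of entrywise weighted low rank approximation.

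## A Proof of Theorem 3.2

We reduce from Smooth Label Cover. Encoding its constraints as a subspace, and decoding labels from large coefficients, follows Guruswami et al. [12] and Briët, Regev and Saket [6]. The additional ingredient is Lemma A.2, which evaluates one linear form on biased bits at many different biases.

An instance consists of a regular graph $(V,E)$, label sets $[K]$ and $[K']$, and a map $\pi_{e,v}:[K]\to[K']$ for every edge $e$ and endpoint $v$. A labeling $A:V\to[K]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(A(u))=\pi_{e,v}(A(v))$. We use the following known result.

**Lemma A.1** ([12]; see also [6]) *For all $\delta,\zeta>0$ there is an integer $d$ such that, for every $\gamma>0$, there are $K,K'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances in which:*

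1. *every fiber $\pi_{e,v}^{-1}(k)$ has at most $d$ elements;*
2. *for every $v$ and all labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
3. *every set of at least $\delta|V|$ vertices contains at least $\delta^2|E|/2$ edges.*

It matters that $d$ does not depend on $\gamma$. Given $\eta$, define
$$J=\lceil128/\eta\rceil,\qquad Q_j=16^jJ\quad(1\le j\le J),\qquad M=\sum_jQ_j,\qquad\tau=(JQ_J)^{-1/2}.$$
Apply Lemma A.1 with $\delta=1/M$ and $\zeta=\tau^4/(64M^4)$, which determines $d$. Then choose $\gamma$ so that
$$\gamma\,(16d^2M/\tau^2)^2\le1/(4M^2).\tag{5}$$

**The coordinates for one vertex.** Let $N=Q_J^K$. Block $\Omega_j$ lists every $\omega\in[Q_j]^K$ exactly $N/Q_j^{K-1}$ times. This multiplicity is an integer, and it is at least $Q_j\ge1/\eta$. Let $\Omega$ be the disjoint union of the blocks.

Write $\int$ for summation with weight $1/N$ per point. Then $\Omega_j$ has measure $Q_j$, and $\Omega$ has measure $M$. Let $\xi_i$ be the indicator of $\{\omega_i=1\}$, which has integral one on each block. For $\mathbf c\in\mathbb R^K$, define
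$$\psi_{\mathbf c}=\sum_{i=1}^Kc_i\,(\xi_i-1/Q_j)\qquad\text{on }\Omega_j .$$
Under the uniform distribution on $\Omega_j$, the variables $\xi_i-1/Q_j$ are independent and centered. Their variance is $(1-1/Q_j)/Q_j$, and their fourth moment is at most $1/Q_j$. Therefore
$$\frac{\|\mathbf c\|^2}2\le\int_{\Omega_j}\psi_{\mathbf c}^2\le\|\mathbf c\|^2,\qquad\int_{\Omega_j}\psi_{\mathbf c}^4\le\|\mathbf c\|_\infty^2\|\mathbf c\|^2+\frac{3\|\mathbf c\|^4}{Q_j}.\tag{6}$$

Call $\mathbf c$ *spread* if $\|\mathbf c\|_\infty^2\le\|\mathbf c\|^2/Q_J$. For a basis vector $\mathbf c$, the function $\psi_{\mathbf c}$ is nearly an indicator. For a spread vector, it has a different magnitude on every block, and no indicator can follow it on more than a few of them.

**Lemma A.2** *Let $x:\Omega\to[0,1]$ and $w=\int x$. For every $\mathbf c$ we have $\int x\psi_{\mathbf c}\le\sqrt{Jw}\,\|\mathbf c\|$. If $\mathbf c$ is spread, then $\int x\psi_{\mathbf c}\le5\sqrt w\,\|\mathbf c\|$.*

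*Proof of Lemma A.2.* The first bound follows from the Cauchy–Schwarz inequality, (6), and $\int x^2\le w$.

Suppose that $\mathbf c$ is spread and $w>0$. By (6), $\int_{\Omega_j}\psi_{\mathbf c}^4\le4\|\mathbf c\|^4/Q_j$. The Cauchy–Schwarz and Hölder inequalities give, respectively,
$$\int_{\Omega_j}x\psi_{\mathbf c}\le Q_j^{1/2}\|\mathbf c\|,\qquad\int_{\Omega_j}x\psi_{\mathbf c}\le\sqrt2\,w^{3/4}Q_j^{-1/4}\|\mathbf c\| .$$
Use the first bound when $Q_j\le w$ and the second when $Q_j>w$. Since $Q_{j+1}=16Q_j$, the two geometric sums total at most $(4/3+2\sqrt2)\sqrt w\,\|\mathbf c\|\le5\sqrt w\,\|\mathbf c\|$. ■

**The reduction.** The coordinate set is $V\times\Omega$, so $p=|V|NM$. Set $r=|V|NJ$, and note that $r/p\le1/Q_1\le\eta$. Let $\mathcal L$ be the subspace of vectors $(\psi_{\mathbf c_v})_{v\in V}$ whose coefficients satisfy
$$\sum_{i\in\pi_{e,u}^{-1}(k)}c_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(k)}c_{v,i}\qquad\text{for all }e=\{u,v\}\in E,\ k\in[K'].\tag{7}$$
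Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Since $|\Omega|$ is a constant, $\Pi$ is rational and computable in polynomial time.

Every entry of a vector in $\mathcal L$ is repeated at least $1/\eta$ times. The diagonal entry $\Pi_{ii}$ is the largest squared $i$-th entry of a unit vector in $\mathcal L$. Hence $\Pi_{ii}\le\eta$.

For the remainder, vectors on $V\times\Omega$ carry the inner product $\mathbf E_v\int$, with $v$ uniform in $V$. This rescaling leaves $\Pi$ unchanged and turns $r$ into $J$.

**The Yes case.** Let $A$ satisfy all edges. The coefficients $\mathbf c_v=\mathbf e_{A(v)}$ obey (7). The vector $\mathbf x=(\xi_{A(v)})_v$ has exactly $r$ ones. Its squared distance to $(\psi_{\mathbf c_v})_v\in\mathcal L$ is $\sum_j1/Q_j\le\eta J$. Thus $\|\Pi\mathbf x\|^2\ge(1-\eta)J$, as required.

**The No case.** Let $\mathbf x=(x_v)_v$ take values in $[0,1]$. Put $w_v=\int x_v\le M$ and $\bar w=\max\{\mathbf E_vw_v,J\}$. Suppose that $\|\Pi\mathbf x\|^2>\eta\bar w$. We will find a labeling that satisfies at least a fraction $\zeta$ of the edges.

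Let $(\psi_{\mathbf c_v})_v$ be the positive multiple of $\Pi\mathbf x$ with $\mathbf E_v\|\mathbf c_v\|^2=1$. Its norm is at least $\sqrt{J/2}$ by (6), so
$$\mathbf E_v\int x_v\psi_{\mathbf c_v}>\sqrt{\eta\bar wJ/2}\ge8\sqrt{\bar w}.\tag{8}$$
Lemma A.2 bounds the contributions of three kinds of vertices to the left side.

- Vertices with $\mathbf c_v$ spread contribute at most $5\,\mathbf E_v\sqrt{w_v}\|\mathbf c_v\|\le5\sqrt{\bar w}$.
- Other vertices with $\|\mathbf c_v\|^2\le1/J$ contribute at most $\mathbf E_v\sqrt{w_v}\le\sqrt{\bar w}$.
- Other vertices with $\|\mathbf c_v\|^2>M$ contribute at most $\sqrt{JM}\;\mathbf E_v\|\mathbf c_v\|^2/\sqrt M=\sqrt J\le\sqrt{\bar w}$.

By (8), the set $V_0$ of remaining vertices contributes more than $\sqrt{\bar w}\ge\sqrt J$. Each of its vertices has $\int x_v\psi_{\mathbf c_v}\le M\sqrt J$. Consequently $|V_0|\ge|V|/M$. Moreover, every $v\in V_0$ satisfies
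$$\|\mathbf c_v\|^2\le M,\qquad\|\mathbf c_v\|_\infty\ge\tau .$$

For $v\in V_0$, define
$$I_v=\{i:|c_{v,i}|\ge\tau/2\},\qquad I'_v=\{i:|c_{v,i}|\ge\tau/(4d)\}.$$
Then $1\le|I_v|\le4M/\tau^2$ and $|I'_v|\le16d^2M/\tau^2$.

Call an edge $e$ inside $V_0$ *good* if $\pi_{e,v}$ is injective on $I'_v$ at both of its endpoints $v$. By property 3, at least a fraction $1/(2M^2)$ of all edges lie inside $V_0$. By property 2, regularity, a union bound over pairs of labels, and (5), those that are not good make up at most a fraction $1/(4M^2)$ of all edges. So at least a fraction $1/(4M^2)$ of all edges are good.

Fix a good edge $e=\{u,v\}$. Choose $i$ with $|c_{u,i}|\ge\tau$, and let $k=\pi_{e,u}(i)$. The other elements of $\pi_{e,u}^{-1}(k)$ lie outside $I'_u$, so by property 1 their coefficients total at most $\tau/4$ in absolute value. Both sides of (7) therefore have absolute value at least $3\tau/4$.

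The fiber $\pi_{e,v}^{-1}(k)$ contains at most one element of $I'_v$, and its other coefficients total at most $\tau/4$ in absolute value. It must then contain some $i'$ with $|c_{v,i'}|\ge\tau/2$. The labels $i\in I_u$ and $i'\in I_v$ satisfy $e$.

Finally, give each $v\in V_0$ an independent uniform label from $I_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac1{4M^2}\Big(\frac{\tau^2}{4M}\Big)^2=\zeta .$$
This is impossible when every labeling satisfies less than a fraction $\zeta$ of the edges. ■
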